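# FROM KERNEL COVERAGE TO OUTPUT RISK: SHORTER PROOFS FOR RANDOM-FEATURE SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random features make softmax attention cheap, at the price of sampling error. A recent analysis describes this error through a coverage theorem for the attention normalizer and an exact formula for the output risk. This note proves both at full strength, each in a few lines and without imported lemmas. The simplification is small: each proof is the known argument with one step removed, and I did not find a conceptually simpler route. Two companion results gain more. The pairwise bound on output risk follows from a single Cauchy–Schwarz inequality. The large-budget limit, proved in that analysis under fourth-moment assumptions, holds with no moment assumption.

## 1 INTRODUCTION

Softmax attention averages value vectors using normalized exponential weights. Positive random features replace each exponential by a sample mean, making the cost linear in sequence length (Choromanski et al., 2021). Accuracy then depends on the sampling density, or *proposal*, and on the number of samples, or *budget*.

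The MINT paper (Anonymous, ICLR 2027 submission) quantifies this dependence. Its main theorem, Theorem 1, identifies the error of the normalizer with a chi-square divergence and splits the average kernel error into two nonnegative parts. Its abstract highlights a second result, an exact integral for the expected squared output error. I prove both, together with the bounds and the limit that connect them.

This note makes three contributions:

1. **Coverage theorem and exact risk.** Expanding a square before integrating removes one step from each proof (Sections 3.1 and 3.3). These proofs are simpler in that limited sense only.
2. **A direct output bound.** Centering the values at the estimated output gives the pairwise bound without any intermediate bound (Section 3.2).
3. **A limit without moment conditions.** A two-sided estimate replaces the fourth-moment argument and covers every almost-everywhere positive proposal (Section 3.3).

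## 2 RELATED WORK

**Random features and attention.** Zheng et al. (2022) interpret random-feature attention as self-normalized importance sampling with a Gaussian-mixture target. Sernau et al. (2024) optimize proposals for kernel variance. The closest work is the MINT paper, to which the notation and the statements of Theorem 1 and Propositions 1–2 below are due. I know of no other proof of those statements. The decomposition in Theorem 1 is an instance of the classical identity "second moment equals squared mean plus variance." The direct output bound adapts the Cauchy–Schwarz argument of Hammersley (1950) and Chapman & Robbins (1951).

**Importance sampling and ratios.** Doukhan & Lang (2009) and Agapiou et al. (2017) control ratio estimators by treating them as convex combinations. De la Peña et al. (2025) give general Laplace formulas for self-normalized moments and trace the method to Fuchs and Joffe. The limiting coefficient in Proposition 3 is the standard asymptotic variance, recorded under second-moment conditions by Deligiannidis et al. (2024, Section 1.2). Both devices in my proof of that proposition are also established. See Kuzborskij et al. (2020) for a Chernoff bound on the sum of weights, and Andrieu et al. (2018) for Jensen's inequality applied to a random normalizer.

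## 3 FROM KERNEL COVERAGE TO OUTPUT RISK

Fix a query $x\in\mathbb R^d$, finitely many keys $y_j\in\mathbb R^d$, and values $v_j\in\mathbb R^{d_v}$. All keys use the same independent draws $\omega_1,\dots,\omega_M$ from a density $q$. The symbols $\mathbb E$ and $\mathbb E_q$ denote expectation over all draws and over one draw. With $\gamma$ the standard Gaussian density, the kernel $K_j=e^{x^\top y_j}$ is estimated by

$$
\widehat K_j=\frac1M\sum_{m=1}^M\phi_q(x;\omega_m)\phi_q(y_j;\omega_m),
\qquad
\phi_q(z;\omega)=\sqrt{\frac{\gamma(\omega)}{q(\omega)}}\,e^{\omega^\top z-\|z\|^2/2}.
\tag{1}
$$

### 3.1 From single keys to the normalizer

Put $D=\sum_jK_j$, $\widehat D=\sum_j\widehat K_j$ and $\alpha_j=K_j/D$. Let $p_j$ be the density of $\mathcal N(x+y_j,I_d)$, and define

$$
\chi^2(p\|q)=\int\frac{p^2}{q}-1,\qquad
Q=\sum_j\alpha_jp_j,\qquad
C_{\rm pair}=\sum_j\alpha_j\chi^2(p_j\|q).
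\tag{2}
$$

Since $Q$ is positive everywhere, the support condition of the MINT paper says exactly that $q>0$ almost everywhere.

**Theorem 1 (Normalizer error and its decomposition).** *Let $q>0$ almost everywhere and $C_{\rm pair}<\infty$. Then, for every $M\ge1$,*

$$
\operatorname{RelMSE}(\widehat D):=\mathbb E\Big(\frac{\widehat D}{D}-1\Big)^2
=\frac{\chi^2(Q\|q)}{M}\le\frac{C_{\rm pair}}{M},
\tag{3}
$$

*and*

$$
C_{\rm pair}=\chi^2(Q\|q)+\mathbb E_q\sum_j\alpha_j\Big(\frac{p_j-Q}{q}\Big)^2.
\tag{4}
$$

Equation (4) comes from an identity among the numbers $p_j(\omega)$ in which the proposal plays no part. Appendix A.1 gives the proof.

### 3.2 How kernel errors reach the output

The exact output, its estimate, and the risk are

$$
o=\sum_j\alpha_jv_j,\qquad
\widehat o=\frac{\sum_j\widehat K_jv_j}{\widehat D},\qquad
R_M=\mathbb E\|\widehat o-o\|^2.
$$

Measure the spread of the values by $\sigma_v^2=\sum_j\alpha_j\|v_j-o\|^2$ and $\rho_v=\max_j\|v_j-o\|$. For a single draw, set

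$$
W=\frac Qq,\qquad
Z=\sum_j\alpha_j(v_j-o)\frac{p_j}{q},\qquad
J_o=\mathbb E_q\|Z\|^2.
\tag{5}
$$

**Proposition 1 (Output bounds).** *Under the assumptions of Theorem 1,*

$$
MR_M\le(\sigma_v^2+\rho_v^2)\,C_{\rm pair}.
\tag{6}
$$

*Moreover,*

$$
MR_M\le\Big(\sqrt{J_o}+\rho_v\sqrt{\chi^2(Q\|q)}\Big)^2,
\qquad
J_o\le\sigma_v^2\big[C_{\rm pair}-\chi^2(Q\|q)\big].
\tag{7}
$$

The MINT paper states the first bound in (7) assuming $J_o+\chi^2(Q\|q)<\infty$. That assumption already forces $C_{\rm pair}<\infty$, because $p_j\le Q/\alpha_j$, so no case is lost. Appendix A.2 proves (6) without using (4) or (7).

### 3.3 The exact risk and its limit

For $t>0$, write

$$
a(t)=\mathbb E_q[e^{-tW}],\qquad
b(t)=\mathbb E_q[Ze^{-tW}],\qquad
c(t)=\mathbb E_q[\|Z\|^2e^{-tW}].
$$

**Proposition 2 (Exact output risk).** *For every density $q$ and every $M\ge1$,*

$$
R_M=\int_0^\infty t\Big[Mc(t)a(t)^{M-1}+M(M-1)\|b(t)\|^2a(t)^{M-2}\Big]\,dt.
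\tag{8}
$$

Both terms are nonnegative, so dropping the second gives a lower bound. A matching upper bound holds because a mean of positive independent copies is exponentially unlikely to fall a fixed fraction below its expectation.

**Proposition 3 (Large-budget limit without moment conditions).** *Let $q>0$ almost everywhere. For all $M\ge1$, $0<\theta<1$ and $t>0$,*

$$
\mathbb E_q\frac{M^2\|Z\|^2}{(W+M-1)^2}
\;\le\; MR_M\;\le\;
\frac{J_o}{\theta^2}+M\rho_v^2\big(e^{\theta t}a(t)\big)^M.
\tag{9}
$$

*Consequently $MR_M\to J_o$ as $M\to\infty$, whether $J_o$ is finite or infinite.*

Appendix A.3 proves both propositions. Appendix A.4 gives Gaussian proposals that the earlier fourth-moment condition excludes.

### 3.4 A comparison of the proofs

Table 1: **Steps removed from the earlier arguments.** Numbers in the second column refer to the MINT paper.

| Result here | Earlier proof | No longer needed | Change |
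|---|---|---|---|
| Theorem 1 | Theorem 1, Eq. (17) | Rewriting the divergences as centered moments to obtain the decomposition | Same idea, one step fewer |
| Proposition 2 | Proposition 4 | Joint absolute integrability of the cross terms in $t$ and the draws | Same idea, one step fewer |
| Bound (6) | Eqs. (26)–(31) | The decomposition, both intermediate bounds, and the inequality combining them | Different and shorter |
| Bounds (7) | Proposition 1 | Nothing | Included for completeness |
| Proposition 3 | Proposition 3, Eqs. (32)–(33) | All moment assumptions and fourth-moment estimates | Similar length, stronger result |

## 4 CONCLUSION

The coverage theorem needs only a completed square, a weighted variance identity, and the variance of a sample mean. Its original proof was already close to this, so the saving is modest, as it is for the exact risk formula. The larger gains concern the output: the pairwise bound needs no decomposition, and the large-budget limit needs no moment condition.

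## AI USE STATEMENT

An AI model wrote this note, including its proofs. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendix A contains complete proofs, using only textbook facts about integration and independence.

## REFERENCES

S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431, 2017.

C. Andrieu, A. Lee, and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2), 2018.

Anonymous. From proposal coverage to MINT: A unified analysis of random-feature softmax attention. Submission to ICLR 2027.

D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22(4), 1951.

K. Choromanski et al. Rethinking attention with Performers. In *ICLR*, 2021.

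V. H. de la Peña, H. Yao, and H. Zou. A scalable formula for the moments of a family of self-normalized statistics. arXiv:2509.14428, 2025.

G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024 (revised 2026).

P. Doukhan and G. Lang. Evaluation for moments of a ratio with application to regression estimation. *Bernoulli*, 15(4):1259–1286, 2009.

J. M. Hammersley. On estimating restricted parameters. *Journal of the Royal Statistical Society, Series B*, 12(2), 1950.

I. Kuzborskij, C. Vernade, A. György, and C. Szepesvári. Confident off-policy evaluation and selection through self-normalized importance weighting. arXiv:2006.10460, 2020.

L. Sernau, S. Bonacina, and R. A. Saurous. All random features representations are equivalent. arXiv:2406.18802, 2024.

L. Zheng, C. Wang, and L. Kong. Linear complexity randomized self-attention mechanism. In *ICML*, 2022.

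## A PROOFS

### A.1 The coverage theorem

**Proof of Theorem 1.** Since $\sum_j\alpha_j=1$ and $\sum_j\alpha_j(p_j-Q)=0$, at every point

$$
\sum_j\alpha_jp_j^2=Q^2+\sum_j\alpha_j(p_j-Q)^2.
$$

All terms are nonnegative. Divide by $q$, integrate, and subtract $1$ to get (4), and with it $\chi^2(Q\|q)\le C_{\rm pair}$.

Completing the square gives $\gamma(\omega)\,e^{\omega^\top(x+y_j)-\|x\|^2/2-\|y_j\|^2/2}=K_jp_j(\omega)$, so

$$
r_j:=\frac{\widehat K_j}{K_j}=\frac1M\sum_m\frac{p_j(\omega_m)}{q(\omega_m)}.
\tag{10}
$$

Thus $\widehat D/D=\sum_j\alpha_jr_j$ is the average of $M$ independent copies of $Q/q$. Each has mean $\int Q=1$ and variance $\int Q^2/q-1=\chi^2(Q\|q)$, which proves (3). ∎

### A.2 The output bounds

Write $e=\widehat o-o$. Let $W_m,Z_m$ be the values of $W,Z$ at $\omega_m$, with sums $S_W,S_Z$. For any density $q$, equation (10) holds almost surely, and (5) gives $W_m>0$ and $\|Z_m\|\le\rho_vW_m$. Hence

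$$
e=\frac{\sum_j\alpha_jr_j(v_j-o)}{\sum_j\alpha_jr_j}=\frac{S_Z}{S_W},
\qquad \|e\|\le\rho_v.
\tag{11}
$$

**Proof of Proposition 1: the pairwise bound.** The definition of $\widehat o$ says that $\sum_j\alpha_jr_j(v_j-\widehat o)=0$. Therefore

$$
e=\sum_j\alpha_j(r_j-1)(v_j-\widehat o).
\tag{12}
$$

Also $\sum_j\alpha_j\|v_j-\widehat o\|^2=\sigma_v^2+\|e\|^2\le\sigma_v^2+\rho_v^2$. Cauchy–Schwarz now gives

$$
\|e\|^2\le(\sigma_v^2+\rho_v^2)\sum_j\alpha_j(r_j-1)^2.
$$

By (10), $r_j$ has mean $1$ and variance $\chi^2(p_j\|q)/M$. Taking expectations proves (6).

**The remaining bounds.** This part follows the MINT paper. Since $\sum_j\alpha_j(v_j-o)=0$, we have $Z=\sum_j\alpha_j(v_j-o)(p_j-Q)/q$. Cauchy–Schwarz and (4) give the second bound in (7).

Substituting $v_j-\widehat o=(v_j-o)-e$ in (12) gives $e=S_Z/M+(1-\widehat D/D)\,e$. Because $\mathbb E_qZ=0$, the first summand has $L^2$ norm $\sqrt{J_o/M}$. By (3) and (11), the second has $L^2$ norm at most $\rho_v\sqrt{\chi^2(Q\|q)/M}$. The triangle inequality gives the first bound in (7). ∎

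### A.3 The exact risk and its limit

**Proof of Proposition 2.** Fix $t>0$ and expand

$$
\|S_Z\|^2e^{-tS_W}=\sum_{m,n}\langle Z_m,Z_n\rangle\prod_{k=1}^Me^{-tW_k}.
$$

Every summand is bounded, since $\|Z_m\|\le\rho_vW_m$. By independence, its expectation is $c(t)a(t)^{M-1}$ if $m=n$ and $\|b(t)\|^2a(t)^{M-2}$ otherwise. The bracket in (8) therefore equals $\mathbb E[\|S_Z\|^2e^{-tS_W}]$. By Tonelli's theorem and $\int_0^\infty te^{-ts}\,dt=s^{-2}$, the right side of (8) is $\mathbb E[\|S_Z\|^2/S_W^2]$. This is $R_M$ by (11). ∎

**Proof of Proposition 3.** Positivity of $q$ gives $\mathbb E_qW=1$ and $\mathbb E_qZ=0$.

*Lower bound.* Jensen's inequality gives $a(t)\ge e^{-t}$. Dropping the second term of (8) and applying Tonelli's theorem,

$$
MR_M\ge M^2\int_0^\infty t\,c(t)\,e^{-(M-1)t}\,dt
=\mathbb E_q\frac{M^2\|Z\|^2}{(W+M-1)^2}.
$$

Fatou's lemma yields $\liminf_M MR_M\ge J_o$. This settles the case $J_o=\infty$, so assume $J_o<\infty$.

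*Upper bound.* By (11),

$$
\|e\|^2\le\frac{\|S_Z\|^2}{\theta^2M^2}+\rho_v^2\exp\big(t(\theta M-S_W)\big).
$$

Indeed, the first term suffices when $S_W\ge\theta M$, and the second suffices otherwise. Taking expectations and using $\mathbb E\|S_Z\|^2=MJ_o$ gives the upper bound in (9).

Since $0\le(1-e^{-tW})/t\le W$, dominated convergence gives $(1-a(t))/t\to1$ as $t\downarrow0$. For each $\theta<1$ we can therefore fix $t>0$ with $a(t)<1-\theta t\le e^{-\theta t}$. The last term of (9) then tends to zero, so $\limsup_M MR_M\le J_o/\theta^2$. Let $\theta\uparrow1$. ∎

### A.4 An example separating the moment conditions

**Example 1 (Finite limit with infinite fourth moment).** Take $q=\mathcal N(0,\tau I_d)$ with $1/2<\tau\le3/4$. In the exponent of $p_j^2/q$, the coefficient of $\|\omega\|^2$ is $1/(2\tau)-1<0$. Hence $C_{\rm pair}$ is finite, and so is $J_o$ by (7). In the exponent of $p_j^4/q^3$, the coefficient is $3/(2\tau)-2\ge0$, so

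$$
\mathbb E_qW^4\ge\alpha_j^4\int\frac{p_j^4}{q^3}=\infty.
$$

The fourth-moment hypothesis of the MINT paper fails for this proposal, yet Proposition 3 gives $MR_M\to J_o<\infty$.
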